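\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Mean-field limit of affine control systems with rough kernels: sharp thresholds for control through leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ followers in $\R^d$, $d\ge2$, driven through a kernel $G$ by the velocities of finitely many leaders, and determine how far the Lipschitz assumption on $G$ can be relaxed in the mean-field limit. If the followers interact, Osgood's condition is sharp even for divergence-free Sobolev kernels. For every concave non-Osgood modulus we construct a divergence-free $G$ with that modulus, lying in $W^{1,p}$ for all finite $p$, a smooth even interaction potential and a control for which the mean-field equation has two bounded solutions with the same initial density. If the followers do not interact, $G$ is divergence-free and the initial positions are drawn independently from a bounded, compactly supported density, the threshold is $p=d$. For $d<p<\infty$ the mean-field error is $O((\log N)^{-p})$ uniformly in the control, and this order is attained on a bounded set of kernels. For $p=d$ there are continuous kernels with which two leaders steer the finite crowds at an arbitrarily small fraction of the least cost of a bounded mean-field solution.
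\end{abstract}

\section{Introduction}

Large multi-agent systems are often steered through a few leaders. To design their motion one replaces the followers by a density, solves an optimal control problem for a continuity equation, and applies the result to the finite system. This procedure was justified for Lipschitz interactions in \cite{FPR}; see \cite{SDL} for recent developments. Zoppello \cite{Z} extended it to systems that are affine in the controls, in which the followers respond to the \emph{velocities} of the leaders through a kernel $G$, as happens for particles in a viscous fluid \cite{WIGM,ZSM}. The stability theorem, the mean-field limit and the convergence of the optimal control problems in \cite{Z} all assume that $G$ is locally Lipschitz.

There are two natural ways to weaken this assumption. One is to ask for an Osgood modulus of continuity, for which the usual proofs still work \cite{IS}. The other is suggested by the fluid origin of the model. If $G$ is divergence-free and has Sobolev regularity, the leaders generate a velocity field whose continuity equation is well posed for bounded densities, by the theory of DiPerna and Lions \cite{DL}. Our aim is to find out how far these two routes lead, in dimension $d\ge2$. The answer depends on whether the followers interact with each other.

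In the first situation they do, and Sobolev regularity does not compensate for any failure of Osgood's condition. For every concave non-Osgood modulus, Theorem \ref{thA} gives a divergence-free kernel with that modulus, which belongs to every $W^{1,p}$ with $p<\infty$ and is smooth away from two points. With a suitable smooth even interaction potential, control and initial density, the mean-field equation then has two bounded solutions, and the finite systems need not converge. Thus DiPerna--Lions uniqueness does not survive the addition of a smooth convolution term. Osgood's condition is known to be sharp for linear equations with divergence-free fields \cite{CK}, but in our example every linear equation obtained by freezing the interaction is well posed. The closest earlier idea is Scheutzow's example of non-uniqueness for a McKean--Vlasov equation with locally Lipschitz coefficients on an unbounded space \cite{Sch}. We also borrow from \cite{ACM} the device of placing rescaled copies of one flow side by side.

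In the second situation the followers do not interact, $G$ is divergence-free, and the initial positions are drawn independently from a bounded, compactly supported density. For a control fixed in advance, the law of large numbers gives an algebraic rate of convergence. Optimal control requires more, because the leaders may adapt their motion to the sample. For $G\in W^{1,p}$ with $d<p<\infty$, estimates from \cite{CDL,CC} give an error $O((\log N)^{-p})$, uniformly in the control. Theorem \ref{thB} shows that one leader can produce an error of exactly this order, with smooth kernels that depend on $N$ but are bounded in $W^{1,p}$. Logarithmic stability estimates are known to be optimal for specially chosen data \cite{Seis}. Here the data are random, and the unfavourable configuration has to be created by the leader.

At $p=d$ the optimal values themselves can fail to converge to the value of the DiPerna--Lions problem. In Theorem \ref{thC} two leaders gather almost all the followers near one point, at a cost bounded independently of $N$, although the mean-field flow is incompressible. The exponent $d$ is familiar from the theory of trajectories of Sobolev fields. They are almost everywhere unique for $p>d$ \cite{CC}, and need not be so for $p<d$ \cite{BCD,Kum}. We use Kumar's scheme \cite{Kum} of translating small blobs inside dyadic cubes. Our construction reaches the endpoint $p=d$, generates the whole motion from one time-independent kernel, and does not rely on a choice among several trajectories.

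\section{The system of equations and mathematical preliminaries}

Throughout, $d\ge2$. The $m$ leaders $Y_k$ and the $N$ followers $X_i$ obey
\begin{equation}\label{ode}
\dot Y_k=u_k,\qquad
\dot X_i=H*\mu_N(X_i)+\frac1m\sum_{k=1}^mG(X_i-Y_k)u_k,\qquad
\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i}.
\end{equation}
Here $G$ is a $d\times d$ matrix with columns $G^1,\dots,G^d$, and it is called divergence-free if all its columns are. A control is a measurable $u=(u_1,\dots,u_m)$ on $[0,T]$ with $|u_k|\le1$. The mean-field equation is
\begin{equation}\label{pde}
\partial_t\mu+\nabla\cdot\Big[\Big(H*\mu+\frac1m\sum_{k=1}^mG(\cdot-Y_k)u_k\Big)\mu\Big]=0,\qquad\mu(0)=\mu^0.
\end{equation}
We always assume the following.
\begin{itemize}
\item[(H)] $H$ is bounded and Lipschitz, and $G$ is bounded and continuous. The initial positions $X_i^0$ and the support of $\mu^0$ lie in a fixed ball.
\end{itemize}
A solution of \eqref{pde} is a curve of probability measures, continuous for the Wasserstein distance $\W$, that satisfies the equation in the sense of distributions. It is \emph{bounded} if it has a density in $L^\infty([0,T]\times\R^d)$. Under (H) the system \eqref{ode} has solutions, possibly more than one. When two solutions are compared, their leaders start from the same positions.

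The cost of a control and of a corresponding solution is
\begin{equation}\label{cost}
\int_0^T\Big(\mathcal L(Y(t),\mu(t))+\sum_{k=1}^m|u_k(t)|^2\Big)dt,
\end{equation}
where $\mathcal L$ is continuous. The value $\mathcal V_N$ of the finite problem is the infimum over controls of the \emph{largest} cost of a solution of \eqref{ode}. With this convention the leaders cannot profit from non-uniqueness.

\subsection{Mathematical preliminaries}

Fix a smooth function $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We begin with two divergence-free cut-offs. The first is a version of the classical logarithmic one.

\begin{lemma}\label{bump}
For $r>0$ and $A\ge1$ there is a smooth divergence-free matrix field $E_{r,A}$ that vanishes outside $B(0,r)$, equals $I$ on $B(0,re^{-A})$, and satisfies $|E_{r,A}|\le C$ and $\int|\nabla E_{r,A}|^d\le CA^{1-d}$, with $C=C(d)$.
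\end{lemma}
\begin{proof}
Let $\phi(\rho)=\chi(A^{-1}\log(r/\rho))$ and
$$
E_{r,A}(z)=\phi(|z|)I+\frac{|z|\phi'(|z|)}{d-1}\Big(I-\frac{z\otimes z}{|z|^2}\Big).
$$
Applied to a constant vector $v$, the two terms have divergence $\pm\phi'(|z|)\,v\cdot z/|z|$. The gradient is bounded by $C/(A|z|)$ and vanishes unless $re^{-A}\le|z|\le r$.
\end{proof}

A planar field is regarded as a field on $\R^d$ that depends on, and acts on, the first two coordinates only.

\begin{lemma}\label{cut}
Let $v$ be a smooth planar divergence-free field with $|\nabla v|\le\Lambda$ and $|v(0)|\le\Lambda R$. There is a smooth divergence-free field $[v]_R$ on $\R^d$, equal to $v$ on $B(0,R)$ and supported in $B(0,2R)$, with $|\nabla[v]_R|\le C\Lambda$ and $|[v]_R|\le C\Lambda R$.
\end{lemma}
\begin{proof}
Write $v=(\partial_2\psi,-\partial_1\psi)$ with $\psi(0)=0$. On $B(0,2R)$ we have $|\nabla\psi|\le3\Lambda R$ and $|\psi|\le6\Lambda R^2$. Multiply $\psi$ by a cut-off function at scale $R$ and apply $(\partial_2,-\partial_1,0,\dots,0)$.
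\end{proof}

The affine structure allows one leader to apply many different flows to the same followers.

\begin{lemma}\label{frame}
Let $V$ be a continuous, compactly supported, divergence-free field, and put
$$
G^1=m(E_{r,1}e_1+V),\qquad G^2=\dots=G^d=0,
$$
with $r$ large in terms of $T$, $\|V\|_\infty$, $\|H\|_\infty$ and the ball in (H). Let the first leader start at the origin with velocity $\alpha e_1+\beta e_2$, and let the other leaders rest. For a follower $X$ set $w=X-e_1\int_0^t\alpha$ and $s=\int_0^t\beta$. Then
\begin{equation}\label{frameeq}
\dot w=\alpha V(w-se_2)+H*\nu(w),
\end{equation}
where $\nu$ is the distribution of the followers in the variable $w$.
\end{lemma}
\begin{proof}
We have $X-Y_1=w-se_2$, so \eqref{frameeq} holds as long as $|w-se_2|<r/e$. For large $r$, equation \eqref{frameeq} itself preserves this inequality on $[0,T]$.
\end{proof}

A summand $v(\cdot+ye_2)$ of $V$ is called the \emph{station $v$ at height $y$}. To \emph{run} it for a time $t\in\R$, we first bring $s$ to $y$ with $\alpha=0$, $|\beta|=1$, and then keep $\beta=0$, $\alpha=\mathrm{sign}\,t$ for the time $|t|$. Followers that feel no interaction and meet no other station are then moved by the time-$t$ flow of $v$.

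We shall run two expanding maps. The first is a piecewise affine horseshoe.

\begin{lemma}\label{baker}
Let $S$ be the planar map obtained by following $(z_1,-z_2)$ for time $\log3$, then $\frac23\chi(z_1-1)e_2$ for time $1$, then $-2\chi(3z_2-1)e_1$ for time $1$. Let $\mathcal D_n$ be the set of the $2^n$ left endpoints of the intervals in the $n$-th generation of the middle-third Cantor set. If $a\in\mathcal D_n$ and $\vartheta,z_2\in[0,1]$, then $S^n(a+3^{-n}\vartheta,z_2)$ has first coordinate $\vartheta$, and the whole trajectory stays in $[0,3]\times[0,1]$.
\end{lemma}
\begin{proof}
We have $S(z)=(3z_1,z_2/3)$ on $[0,\frac13]\times[0,1]$ and $S(z)=(3z_1-2,(z_2+2)/3)$ on $[\frac23,1]\times[0,1]$, with intermediate positions in $[0,3]\times[0,1]$. The claim follows by induction.
\end{proof}

The second map has to expand a fixed proportion of the area. Let $\Sigma=[-2,2]^2$.

\begin{lemma}\label{entropy}
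There are $c,C>0$ and smooth divergence-free fields $f_1,\dots,f_q$, supported in the unit disc, such that the composition $F$ of their time-one maps has the following property. For every $\delta\in(0,\frac12)$ there are $n\le C\log(1/\delta)$ and a vector $\xi$ parallel to a coordinate axis, with $|\xi|\le\delta$, such that
$$
\int_\Sigma|F^n(\zeta+\xi)-F^n(\zeta)|\,d\zeta\ge c.
$$
\end{lemma}
\begin{proof}
We use two published results. Katok \cite{Kat} constructed a smooth area-preserving diffeomorphism of a disc that has positive entropy for Lebesgue measure and agrees with the identity to infinite order on the boundary. We place it on the disc of radius $\frac12$, extend it by the identity and call it $F$. By a theorem of Banyaga \cite{Ban}, see also \cite{BK}, every compactly supported area-preserving diffeomorphism of the open unit disc is a finite composition of time-one maps of compactly supported autonomous divergence-free fields. This gives $f_1,\dots,f_q$.

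Equip $\Sigma$ with normalized Lebesgue measure and write $\Ent$ for Shannon entropy. There is a finite partition $\mathcal P$ into squares on which $F$ has entropy $h>0$. Let $\mathcal Q$ be a partition into equal squares of side between $\delta/2$ and $\delta$, and let $n_0=\lceil2\,\Ent(\mathcal Q)/h\rceil\le C\log(1/\delta)$. Then
$$
\sum_{n<n_0}\Ent(F^{-n}\mathcal P\mid\mathcal Q)\ge\Ent\Big(\bigvee_{n<n_0}F^{-n}\mathcal P\Big)-\Ent(\mathcal Q)\ge\frac{n_0h}2,
$$
so one term of the sum is at least $h/2$. Fix its index $n$.

Let $\zeta,\zeta'$ be drawn independently and uniformly from one uniformly chosen square of $\mathcal Q$. The entropy of the $\mathcal P$-square of $F^n\zeta$, conditioned on that of $F^n\zeta'$, is at least $h/2$. By Fano's inequality these two squares differ with probability at least some $\pi_0>0$, independent of $\delta$. Since $F^n\zeta$ is uniform on $\Sigma$, there is a fixed distance by which it avoids the edges of $\mathcal P$, except with probability $\pi_0/2$. Hence $\mathbb E|F^n\zeta-F^n\zeta'|\ge c$. Pass from $\zeta$ to $\zeta'$ one coordinate at a time. One of the two steps contributes at least $c/2$, and averaging over its increment gives $\xi$.
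\end{proof}

\section{Mean-field limit for interacting followers}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. We say that $G$ has modulus $\omega$ if $|G(z)-G(z')|\le C\omega(|z-z'|)$ for some $C$. Osgood's condition is
\begin{itemize}
\item[(O)] $\displaystyle\int_0^1\frac{d\rho}{\omega(\rho)}=\infty$.
\end{itemize}
Its sufficiency is standard, see \cite{IS}, and we recall it for comparison.

\begin{proposition}\label{osgood}
If $G$ has a modulus satisfying (O), then \eqref{pde} has a unique solution for every control. If $\W(\mu_N(0),\mu^0)\to0$, then $\W(\mu_N(t),\mu(t))\to0$ uniformly in $t$ and in the control. In particular the costs \eqref{cost} converge uniformly, and so do their infima.
\end{proposition}
\begin{proof}
The velocity field of any solution has unique trajectories, so the solution is transported by its flow \cite[Theorem 8.2.1]{AGS}. For two solutions with flows $\Phi,\Psi$ and an optimal coupling $\pi$ of their initial data, let $D=\int|\Phi_t(x)-\Psi_t(y)|\,d\pi$. Jensen's inequality gives $\dot D\le CD+C\omega(D)$, with $C$ independent of the control. Osgood's lemma gives uniqueness and stability. Empirical measures of \eqref{ode} are solutions, which yields existence and convergence.
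\end{proof}

We now show that (O) cannot be weakened, even within the DiPerna--Lions class.

\begin{theorem}\label{thA}
Let $m\ge1$, $T>0$, and let $\omega$ be a modulus that violates (O). There exist
\begin{itemize}
\item a compactly supported divergence-free kernel $G$ with modulus $\omega$, which is smooth away from two points and belongs to $W^{1,p}$ for every $p<\infty$,
\item an interaction $H=\nabla U$ with $U\in C_c^\infty(\R^d)$ even,
\item a control, and a compactly supported datum $\mu^0$ with bounded density,
\end{itemize}
such that \eqref{pde} has two bounded solutions that differ at every $t\in(0,T]$. Moreover, there are initial configurations with $\W(\mu_N(0),\mu^0)\to0$ for which \eqref{ode}, with the same control, has a unique solution and $\mu_N(T)$ does not converge.
\end{theorem}

\begin{proof}
The crowd consists of infinitely many packets. If one packet has been displaced very slightly, the leader amplifies this displacement until the interaction displaces the next packet.

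\emph{Step 1: parameters.} Set
$$
R_k=3^{-2^k},\qquad r_k=R_k^3,\qquad\Lambda_k=\min\{\omega(R_k)/R_k,\,4^k\},\qquad\tau_k=\Lambda_k^{-1}\log(R_k/r_k).
$$
Since $\rho/\omega(\rho)$ is nondecreasing,
$$
\int_{R_k}^{R_{k-1}}\frac{d\rho}{\omega(\rho)}\ge\frac{R_k}{\omega(R_k)}\,2^{k-1}\log3.
$$
The failure of (O) therefore gives $\sum2^k/\Lambda_k<\infty$. Choose nondecreasing integers $K_k\to\infty$, with $K_1=1$ and $K_{k+1}\le K_k+1$, that grow so slowly that $n_k=K_k2^k$ still satisfies
\begin{equation}\label{sum}
\sum_kn_k/\Lambda_k<\infty.
\end{equation}
Only indices $k\ge k_0$ are used below, with $k_0$ sufficiently large.

\emph{Step 2: the crowd.} Let $c_k=(-1)^k(1+3^{-k})$. Packet $k$ initially fills the set
$$
P_k=c_ke_1+r_k\big\{z\in[0,1]^d:\ z_1=a+3^{-n_k}\vartheta,\ a\in\mathcal D_{n_k},\ 0\le\vartheta\le0.1\big\}.
$$
We call $\vartheta$ the \emph{parameter} of a follower. Let $\mu^0$ be the uniform probability on $\bigcup_kP_k$. This union has volume less than one, so the mass of packet $k$ is $M_k\ge|P_k|=0.1\,r_k^d(2/3)^{n_k}$.

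\emph{Step 3: the kernel.} Let $v^0,v^1,v^2$ be the three fields of Lemma \ref{baker}, and put $v_k^j=\Lambda_kr_kv^j(\cdot/r_k)$. Let $V$ be the sum of the stations
$$
[v_k^j]_{2R_k}(\cdot-c_ke_1)\quad\text{at height}\quad3^{-k}+10jR_k,\qquad j=0,1,2,\quad k\ge k_0,
$$
and define $G$ by Lemma \ref{frame}. The stations have disjoint supports, which accumulate only at $\pm e_1$. By Lemma \ref{cut}, each station changes between $z$ and $z'$ by at most
$$
C\Lambda_k\min\{|z-z'|,R_k\}\le C\omega(|z-z'|).
$$
At most two stations contribute to $V(z)-V(z')$, so $G$ has modulus $\omega$. Also $\|\nabla V\|_p^p\le C^p\sum R_k^d4^{kp}<\infty$ for every finite $p$.

\emph{Step 4: the control.} Phase $k$ consists of four operations.
\begin{itemize}
\item[(a)] Run the three stations of index $k$ cyclically $n_k$ times, so as to apply the map $S^{n_k}$, rescaled by $r_k$ and centred at $c_ke_1$.
\item[(b)] Run the saddle station $j=0$ for the time $\tau_k$. This stretches the first coordinate by $R_k/r_k$.
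\item[(c)] Rest for the time $8\tau_k$.
\item[(d)] Run the saddle station for the time $-\tau_k$.
\end{itemize}
Including the changes of height, phase $k$ lasts at most $C(n_k/\Lambda_k+n_kR_k+3^{-k})$. By \eqref{sum}, the phases can be performed in the order $\dots,k+1,k,\dots,k_0$, accumulating at $t=0$ and ending before $T$. Afterwards the leader rests.

In all the solutions below, packet $k$ stays in $B(c_ke_1,2R_k)$, with $0\le w_1-c_k\le R_k$. Its first coordinate keeps it away from all stations of other indices. During phase $i\ne k$, its own stations are at vertical distance at least $\frac123^{-\min(i,k)}$ from it. Hence $V$ acts on packet $k$ only during phase $k$.

Suppose that a follower enters phase $k$ with parameter $\vartheta\in[0,1]$ and feels no interaction. By Lemma \ref{baker}, $0\le w_1-c_k\le3r_k$ during (a). From the end of (a) onwards,
\begin{equation}\label{param}
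w_1-c_k=\lambda(t)r_k\vartheta,
\end{equation}
where the stretching factor $\lambda(t)\in[1,R_k/r_k]$ equals $R_k/r_k$ during (c) and $1$ after (d). If the follower does feel an interaction after (a), we use \eqref{param} to define its current parameter.

\emph{Step 5: the interaction.} Take $\phi\in C_c^\infty((\frac15,2))$ with $0\le\phi\le1$ and $\phi=1$ on $[\frac14,1]$. Put
$$
h_k(\rho)=\varepsilon_k\,\phi\Big(\frac{c_k-c_{k+1}-\rho}{R_{k+1}}\Big),\qquad
\varepsilon_k=\frac{r_k3^{-n_k}}{20M_{k+1}\tau_{k+1}},\qquad h=\sum_{k\ge k_0}h_k.
$$
Since $\tau_{k+1}\ge2^{-k}$ and $n_{k+1}\le2n_k+2^{k+1}$, we have
\begin{equation}\label{eps}
\varepsilon_k\le2^kr_{k+1}^{-d}(3/2)^{n_{k+1}}3^{-n_k}\le\big(C\,(3/4)^{K_k}\big)^{2^k}.
\end{equation}
Thus $\varepsilon_k$ tends to zero faster than every power of $R_{k+1}$, and $h\in C_c^\infty(\R)$. Let $U$ be a primitive of $h(z_1)-h(-z_1)$, multiplied by a radial cut-off equal to $1$ on $B(0,3)$. Then $U$ is even, and $H(z)=(h(z_1)-h(-z_1))e_1$ on that ball.

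Let $w$ belong to packet $i$ and $w'$ to packet $j$. We claim that $h_k(w_1-w_1')=0$ unless $(i,j)=(k,k+1)$. Indeed, $c_k-c_{k+1}=(-1)^k(2+\frac433^{-k})$. If $i$ and $j$ have the same parity, then $|c_i-c_j|<1$. Otherwise $c_i-c_j=(-1)^i(2+\gamma3^{-l})$, where $l=\min(i,j)$, $\gamma=\frac43$ if $|i-j|=1$, and $1\le\gamma\le\frac{28}{27}$ if not. So for $(i,j)\ne(k,k+1)$ the two differences are at least $\frac143^{-\min(k,l)}$ apart. This exceeds the total error $R_l+2R_{k+1}$ and proves the claim. For $(i,j)=(k,k+1)$ we have
\begin{equation}\label{force}
H(w-w')=\varepsilon_k\,\phi\Big(\frac{(w_1'-c_{k+1})-(w_1-c_k)}{R_{k+1}}\Big)e_1.
\end{equation}
As $w_1\ge c_k$, this vanishes unless packet $k+1$ is undergoing (b), (c) or (d) and $w'$ has parameter greater than $\frac15$.

\emph{Step 6: the two solutions.} Move the followers by the stations alone. All parameters remain at most $0.1$, so \eqref{force} always vanishes. This is a first solution, and it is bounded because the motion preserves volume.

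Now fix $K$ and translate packet $K$ initially by $0.4\,r_K3^{-n_K}e_1$. The packets $k>K$ move as before. Call a packet \emph{displaced} if all its parameters lie in $[0.36,0.65]$ at the start of its phase. Packet $K$ is displaced, and we show that if packet $k+1$ is displaced, so is packet $k$.

No interaction takes place during operation (a) of phase $k+1$. During (b), (c) and (d), which last $10\tau_{k+1}$ in total, the packets $k$ and $k+1$ solve a mean-field system with smooth coefficients. The parameters of packet $k+1$ change by at most $10\tau_{k+1}\varepsilon_k/r_{k+1}$, which is less than $0.01$ by \eqref{eps}. The followers of packet $k$ move along $e_1$ with speed between $0$ and $\varepsilon_kM_{k+1}$, so their parameters increase by at most $0.5$, and $0\le w_1-c_k\le r_k$. During (c) the argument of $\phi$ in \eqref{force} lies in $[0.35-R_k,0.66]$, so the speed is exactly $\varepsilon_kM_{k+1}$. The parameters of packet $k$ therefore increase by an amount in $[0.4,0.5]$, and packet $k$ is displaced.

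We obtain a solution $\mu^K$ in which all packets $k\le K$ are displaced. The stations preserve volume, so its density is at most $e^{T\|\nabla\cdot H\|_\infty}$ times the initial one. The curves $\mu^K$ are uniformly Lipschitz for $\W$, have uniformly bounded supports, and satisfy $\mu^K(0)\to\mu^0$. Since $G$ and $H$ are continuous, a subsequence converges to a bounded solution with datum $\mu^0$. Given $t>0$, choose $k$ such that phase $k$ ends before $t$. At time $t$ the limit gives mass $M_k$ to the slab $0.35\le(w_1-c_k)/r_k\le0.66$, and the first solution gives it none.

\emph{Step 7: finite crowds.} Choose points of $\bigcup P_k$ whose empirical measures converge to $\mu^0$. They move as in the first solution. For odd $N$, translate the points of packet $K(N)$ as in Step 6. Here $K(N)\to\infty$ so slowly that, for large $N$, the empirical masses of the packets $k\le K(N)$ are within $10\%$ of $M_k$. The increments in Step 6 then lie in $[0.36,0.55]$, and the induction is unchanged. So for large $N$, packet $k_0$ is displaced when $N$ is odd and is not displaced when $N$ is even. The trajectories avoid the two singular points of $G$ and are therefore unique.
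\end{proof}

\section{Mean-field limit for non-interacting followers}

In this section we assume the following, for a finite exponent $p\ge1$.
\begin{itemize}
\item[(S$_p$)] $H=0$, $G$ is divergence-free with $\nabla G\in L^p(\R^d)$, and $\mu^0$ has a bounded density.
\end{itemize}
By \cite{DL}, for each control the equation \eqref{pde} has exactly one bounded solution. It is $\mu(t)=(\Phi_t)_\#\mu^0$, where $\Phi_t$ preserves Lebesgue measure and $t\mapsto\Phi_t(x)$ is a trajectory for almost every $x$. From now on $\mu$ denotes this solution, and $\mathcal V$ is the infimum of its cost over all controls.

The upper bound comes from the maximal function method of \cite{CDL}, in the one-sided form of \cite{CC,BCD}.

\begin{proposition}\label{upper}
Assume (S$_p$) with $p>d$, and let $\eta=\W(\mu_N(0),\mu^0)\le\frac12$. For every control and every solution of \eqref{ode},
$$
\sup_{t\le T}\W(\mu_N(t),\mu(t))\le C|\log\eta|^{-p},
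$$
where $C$ depends only on $d$, $p$, $T$, $\|G\|_\infty$, $\|\nabla G\|_p$ and the bound on the density. In particular $\mathcal V_N\to\mathcal V$ if $\eta\to0$.
\end{proposition}
\begin{proof}
Fix $d<q<p$. Morrey's inequality on $B(z,2|z-z'|)$ gives $|G(z)-G(z')|\le g(z)|z-z'|$ for all $z,z'$, where $g^q$ is a multiple of the maximal function of $|\nabla G|^q$. Hence $\|g\|_p\le C\|\nabla G\|_p$. Since $\Phi_t$ preserves measure,
$$
\Lambda(x)=\frac1m\sum_k\int_0^Tg(\Phi_t(x)-Y_k(t))\,dt
$$
is bounded in $L^p(\mu^0)$, uniformly in the control. By Gronwall's lemma,
$$
|\Phi_t(x)-X_i(t)|\le\min\big\{e^{\Lambda(x)}|x-X_i^0|,\ |x-X_i^0|+2T\|G\|_\infty\big\}.
$$
Integrate against an optimal coupling of the initial data, using the first bound where $\Lambda\le\frac12|\log\eta|$ and the second elsewhere. By Chebyshev's inequality the result is at most $\sqrt\eta+\eta+C|\log\eta|^{-p}$.
\end{proof}

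Suppose that the $X_i^0$ are independent with law $\mu^0$. For a fixed control the points $\Phi_t(X_i^0)$ are independent with law $\mu(t)$, so their expected error is $O(N^{-1/d}\log N)$ by \cite{FG}. Uniformly in the control, Proposition \ref{upper} gives only $O((\log N)^{-p})$, with probability tending to one. The next theorem shows that this loss is real. Let $Q=[-\frac12,\frac12]^d$.

\begin{theorem}\label{thB}
Let $d<p<\infty$, $m\ge1$ and $H=0$. Let $\mu^0$ be uniform on $Q$, let the $X_i^0$ be independent with law $\mu^0$, and let $Y_1(0)=0$. There are $T,C_0,c>0$ and deterministic divergence-free kernels $G_N\in C_c^\infty$, with $\|G_N\|_\infty+\|\nabla G_N\|_p\le C_0$, such that
$$
\mathbb P\Big(\sup_u\W(\mu_N(T),\mu(T))\ge c\,(\log N)^{-p}\Big)\longrightarrow1.
$$
Here both solutions are computed with the kernel $G_N$ and the same control $u$.
\end{theorem}

\begin{proof}
\emph{Step 1: the kernel.} For large $N$ put
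$$
\Lambda=\log N,\qquad r=\Lambda^{-p/d},\qquad K=[-2r,2r]^d,\qquad\varrho_j=4\sqrt d\,2^jr,\qquad\sigma=\frac d{2p}.
$$
Choose $j_*$ so that $\lambda=2^{j_*}r\in(\frac12,1]$. Apply Lemma \ref{entropy} with $\delta=N^{-7}$, so that $n\le C\Lambda$. After exchanging the two coordinates in that lemma if necessary, we may assume $\xi=\xi_1e_1$. For some $e\in\{\pm e_1,\pm e_2\}$, the function $g=e\cdot F^n$ satisfies
\begin{equation}\label{gain}
\int_\Sigma\big(g(\zeta+\xi)-g(\zeta)\big)_+\,d\zeta\ge c.
\end{equation}
Let $\psi$ be a smooth $N^{-2}$-periodic function with $0\le\psi\le\psi(0)=N^{-5}$ and $|\psi'|\le C$, which vanishes at distance $N^{-5}$ or more from $N^{-2}\Z$. Take the stations
$$
[\psi(z_2)e_1]_{\varrho_0},\qquad
[\Lambda rf_i(\cdot/r)]_{\varrho_0}\ \ (1\le i\le q),\qquad
[\varrho_j^{-\sigma}(z_1,-z_2)]_{\varrho_j}\ \ (1\le j\le j_*).
$$
Place them in this order, starting at height $0$, with consecutive heights differing by five times the larger of the two radii. Let $V$ be their sum and define $G_N$ by Lemma \ref{frame}. The supports are disjoint, and $\Lambda r\le1$ because $p>d$. Hence
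$$
\|V\|_\infty\le C,\qquad\|\nabla V\|_p^p\le C\Big(r^d\Lambda^p+\sum_{j\le j_*}\varrho_j^{d/2}\Big)\le C.
$$

\emph{Step 2: the control.} For $x\in K$ put $\zeta(x)=(x_1,x_2)/r$, and write $\zeta_i=\zeta(X_i^0)$. Call follower $i$ \emph{selected} if $X_i^0\in K$ and $g(\zeta_i+\xi)>g(\zeta_i)$.
\begin{itemize}
\item[(a)] For each selected follower, bring $s$ to the point of $[0,N^{-2})$ congruent to its second coordinate modulo $N^{-2}$. Keeping $s$ there, take $\alpha=\mathrm{sign}\,\xi_1$ for the time $r|\xi_1|N^5$. The first station moves this follower by $r\xi$.
\item[(b)] Run the next $q$ stations cyclically $n$ times, each for the time $1/\Lambda$. This applies $F^n$ at scale $r$.
\item[(c)] Run the saddle stations in increasing order, for the times $\pm\varrho_j^\sigma\log2$. The sign is chosen so that each of them doubles the coordinate $e\cdot w$.
\end{itemize}
Points starting in $K$ always lie in the ball where the station being run has not been cut off. The three parts last at most $C/N$, $Cn(\Lambda^{-1}+r)$ and $C\sum_j(\varrho_j^\sigma+\varrho_j)$. Their sum is bounded by a constant $T$, and the leader rests for the remaining time.

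Part (a) moves only those points of $K$ whose second coordinate is within $N^{-5}$, modulo $N^{-2}$, of that of a selected follower. These points have measure at most $2N^{-2}$. Outside an event of probability $O(1/N)$, no two followers are this close, so among the followers in $K$ each move affects only the intended one.

\emph{Step 3: the error.} Let $\varphi(x)=e\cdot w(T)$ along the trajectory starting at $x$. This function is bounded on $Q$ by a constant, and $\varphi(x)=\lambda g(\zeta(x))$ for the points of $K$ not moved in (a). Testing against a linear function gives
$$
\W(\mu_N(T),\mu(T))\ge\frac1N\sum_i\varphi(X_i^0)-\int_Q\varphi\,dx.
$$
Outside the exceptional event, the contribution of $K$ to the right-hand side is, up to $O(N^{-2})$,
$$
\frac\lambda N\sum_{X_i^0\in K}\max\{g(\zeta_i+\xi),g(\zeta_i)\}-\lambda\int_Kg(\zeta(x))\,dx.
$$
This random variable has variance $O(1/N)$, and its mean is at least $cr^d$ by \eqref{gain}.

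The control depends only on which followers lie in $K$ and on their positions. Conditionally on this information, $\varphi$ is fixed and the other followers are independent and uniform on $Q\setminus K$. Their number has standard deviation at most $\sqrt N$. The contribution of $Q\setminus K$ is therefore $O(N^{-1/2})$ in $L^2$. Since $r^d=(\log N)^{-p}$, Chebyshev's inequality concludes the proof.
\end{proof}

\subsection{The optimal control problem at the critical exponent}

We finally take $p=d$, with the model cost of \cite{Z},
$$
\mathcal L(Y,\mu)=\frac12\int|x|^2\,d\mu.
$$

\begin{theorem}\label{thC}
Let $m\ge2$ and $H=0$. Let $\mu^0$ be uniform on $Q$, and let $X_1^0,X_2^0,\dots$ be independent with law $\mu^0$. There are a constant $C_0=C_0(d)$ and initial positions of the leaders with the following property. For every $T\ge C_0$ there is a continuous, compactly supported, divergence-free kernel $G\in W^{1,d}$, independent of $N$ and of the sample, such that
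$$
\mathcal V\ge T/C_0\qquad\text{and}\qquad\limsup_{N\to\infty}\mathcal V_N\le C_0\quad\text{almost surely}.
$$
\end{theorem}

\begin{proof}
For every control the density of $\mu(t)$ is at most $1$, so $\mathcal L\ge c(d)>0$. This proves the first inequality. For the second we gather the followers near the origin. Set $\theta=1/T$. All constants below depend only on $d$.

\emph{Step 1: the kernel.} For $j\ge0$ put
$$
h_j=2^{-j},\qquad a_j=2^{-j/2},\qquad\rho_j=c_0\theta\,4^{-j}h_j^d,
$$
where the small constant $c_0$ is fixed in Step 3. Let $c_j(x)$ be the centre of the dyadic subcube of $Q$ of side $h_j$ that contains $x$. Let $\mathcal C_j$ be the translate of $h_j\Z^d$ containing these centres. Given offsets $b_j\in h_jQ$, also chosen in Step 3, set
$$
V=\sum_{j\ge0}V_j,\qquad V_j=a_j\sum_{c\,\in\,(\mathcal C_j+b_j)\cap B(0,5\sqrt d)}E_{r_j,A_j}(\cdot-c).
$$
We call $B(c,r_j)$ a \emph{ball of level $j$}. There are at most $Ch_j^{-d}$ of them.

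The parameters are chosen inductively and independently of the offsets, starting from $\ell_{-1}=\theta$. Given $\ell_{j-1}$, put $\kappa_j=\ell_{j-1}/(2\sqrt d)$. Call a list of points $y\in h_jQ$ \emph{separated} if the segments $[\kappa_jy,y]$ are at mutual distance greater than $3r_j$ modulo $h_j\Z^d$. Choose $r_j\le\ell_{j-1}/2$ so small that
\begin{itemize}
\item[(i)] the diameters of the balls of level $j$ add up to at most $\rho_j/5$;
\item[(ii)] the $2^d$ points of $\{\pm h_j/4\}^d$ are separated;
\item[(iii)] $j$ independent uniform points of $h_jQ$ are separated with probability at least $1-2^{-j}$.
\end{itemize}
Condition (iii) can be met because, for $d\ge2$, the segments are almost surely disjoint. By Lemma \ref{bump} we can then choose $A_j$ so large that $\|\nabla V_j\|_d\le2^{-j}$. Put $\ell_j=r_je^{-A_j}/2$. Thus $V_j=a_jI$ within distance $2\ell_j$ of its centres, and the series for $V$ converges uniformly and in $W^{1,d}$, with $|V|\le C$.

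Let $G=m(E_{R,1}+V)$, $Y_1(0)=0$ and $Y_2(0)=R'e_1$. Only these two leaders will move, for a time bounded in terms of $d$. We can therefore choose $R'$ and then $R$ so large that every follower satisfies $\dot X=(I+V(X-Y_1))u_1+u_2$. With $s=-\int_0^tu_2$, $z=X-Y_1$ and $w=z+s$, this becomes
\begin{equation}\label{two}
\dot w=V(w-s)u_1.
\end{equation}

\emph{Step 2: the control.} For $y\in h_jQ$, the \emph{move} $(j,y)$ has two parts. First, with $u_1=0$, bring $s$ at unit speed along a segment to $y-b_j$. No follower moves in the variable $w$ during this part. Then bring $s$ along a segment to $\kappa_jy-b_j$, with $|u_1|=1$ and $\dot s=a_ju_1$. We call this second part the \emph{carry}.

Suppose for the moment that $V$ is replaced by $V_j$. By \eqref{two}, followers within $\ell_j$ of $\mathcal C_j+y$ are translated by $(\kappa_j-1)y$, while $z$ stays constant for them. Followers farther than $r_j$ from $\mathcal C_j+[\kappa_jy,y]$ do not move.

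Choose a deterministic level $J=J(N)\ge N$ with $C_1h_J\le\rho_N$, where $C_1$ is the constant in Step 3. Stage $J$ consists of the $N$ moves $(J,X_i^0-c_J(X_i^0))$. It is followed by the \emph{regular stages} $j=J-1,\dots,0$, each consisting of the moves $(j,y)$ with $y\in\{\pm h_j/4\}^d$, in a fixed order. Finally, with $u_1=0$, bring $s$ to $Y_1$, so that $X=w$, and stop. The total duration is at most
$$
C\Big(Nh_J/a_J+\sum_{j\ge0}h_j/a_j\Big)\le C.
$$

Define the \emph{ideal motion} of a follower starting at $x$ as follows. In stage $J$ it is translated during its own move. In the regular stage $j$ it is translated during the move with $y=c_{j+1}(x)-c_j(x)$. At all other times $w$ is constant. It then enters the regular stage $j$ at
\begin{equation}\label{ideal}
c_{j+1}(x)+\sum_{j<k<J}\kappa_k\big(c_{k+1}(x)-c_k(x)\big)+\kappa_J\big(x-c_J(x)\big).
\end{equation}
Since $|\kappa_jy|+\ell_j\le\ell_{j-1}$, induction shows that this point is within $\ell_j$ of $c_{j+1}(x)$, and that the final position is within $\theta$ of $c_0(x)=0$.

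By (iii) and the Borel--Cantelli lemma, almost surely the points used in stage $J$ are separated for all large $N$. Together with (ii), this shows that the ideal motions solve \eqref{two} when $V$ is replaced by $V_j$ during stage $j$. It remains to deal with the other levels.

\emph{Step 3: most ideal motions avoid the other levels.} Take the offsets $b_j$ to be independent, uniform in $h_jQ$, and independent of the sample. Fix a follower and a level $l$. Let $\Gamma_l$ be the trace of its ideal curve $z=w-s$ during the stages, omitting stage $l$ and the first part of the move that follows it. This set consists of at most two curves of length at most $C$, and it does not depend on $b_l$. Its $2\rho_l$-neighbourhood has volume at most $C\rho_l$. For small $c_0$ we get
\begin{equation}\label{tube}
\mathbb P\big(\dist(\Gamma_l,\mathcal C_l+b_l)\le2\rho_l\big)\le C\rho_lh_l^{-d}\le\tfrac12\theta\,4^{-l}.
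\end{equation}
Call the follower \emph{good} if $\dist(\Gamma_l,\mathcal C_l+b_l)>\rho_l$ for every $l$.

By \eqref{tube}, the probability that some follower violates this at a level $l\ge N$ is at most $N4^{-N}$. Almost surely this happens for only finitely many $N$.

For the levels $l<N$ we compare with a curve that does not depend on $N$. Consider the infinite succession of regular stages $\dots,2,1,0$, and the ideal motion given by the limit $J\to\infty$ of \eqref{ideal}. It starts at $x$ and defines sets $\Gamma_l^\infty(x)$, which also satisfy \eqref{tube}. During stage $J$ and the repositioning that follows it, $z$ stays within $Ch_J$ of $x$. Afterwards the two curves differ by at most $Ch_J$, by \eqref{ideal}. Hence, for $l<N$, the set $\Gamma_l$ lies within distance $C_1h_J\le\rho_l$ of $\Gamma_l^\infty(x)$. A follower that violates the condition at such a level must therefore start in
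$$
\mathcal B=\{x\in Q:\ \dist(\Gamma_l^\infty(x),\mathcal C_l+b_l)\le2\rho_l\text{ for some }l\}.
$$
This set depends only on the offsets, and $\mathbb E|\mathcal B|<\theta$. By Fubini's theorem we can fix offsets for which $|\mathcal B|\le\theta$ and for which the previous almost sure statements hold with respect to the sample. By the strong law of large numbers, almost surely the proportion of followers that are not good has upper limit at most $\theta$.

\emph{Step 4: good followers have only one trajectory.} The ideal motion of a good follower solves \eqref{two}. When $u_1=0$ uniqueness is clear, so consider a carry of level $j$. There the ideal $z$ moves with a constant velocity $v\in\{0,-a_ju_1\}$, and near its trace the equation reads
$$
\dot z=v+\sum_{l\ne j}V_l(z)u_1.
$$
Let another solution $\tilde z$ agree with $z$ at a time $t_0$ before the end of the carry, and work on a short interval after $t_0$. Let $f(t)$ be the distance from $\tilde z(t)$ to the segment that $z$ has still to traverse in this carry. Near $z(t_0)$, motion with velocity $v$ does not increase the distance to that segment. So $f'\le0$ at almost every time at which $\tilde z$ lies in no ball of a level $l\ne j$.

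The function $f$ is Lipschitz and $f(t_0)=0$. Almost every value in $(0,\max f)$ is therefore first attained at a time when $f'>0$ and $\tilde z$ lies in such a ball. It follows that $\max f$ is at most the sum of the diameters of the balls visited. Suppose that some ball is visited, and let $l$ be the least level of these balls. By (i),
$$
\max f\le\sum_{k\ge l}\rho_k/5<\rho_l/2.
$$
But the follower is good, so $f\ge\rho_l-r_l>\rho_l/2$ during a visit to a ball of level $l$. This contradiction shows that no such ball is visited, and hence $\tilde z=z$.

\emph{Step 5: the cost.} In every solution of \eqref{ode} with this control, all followers stay in a ball of radius $C$. After a time $C$ the leaders rest and the good followers lie in $\overline B(0,\theta)$. Almost surely, then,
$$
\limsup_{N\to\infty}\mathcal V_N\le C+CT(\theta^2+\theta)\le C_0.\qedhere
$$
\end{proof}

\section{Comparison between the two situations}

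The kernel of Theorem \ref{thA} is divergence-free and lies in every $W^{1,p}$ with $p<\infty$. With $H=0$, Proposition \ref{upper} applies to it and gives a mean-field limit that is uniform in the control. The failure in Theorem \ref{thA} is thus caused by an interaction that is itself perfectly smooth.

The reason is that the stability estimate for Sobolev fields is far from linear. An error of size $\eta$ may grow to $|\log\eta|^{-p}$. This is harmless if it happens once, but an interaction feeds the amplified error back into the velocity field. In our example a displacement of relative size $3^{-n}$ redirects a relative volume of order $(2/3)^n$, which is much larger. This gain is what makes $H$ smooth in \eqref{eps}. The failure of Osgood's condition is exactly what allows infinitely many such amplifications in finite time.

Without interaction, the obstruction is that the control may depend on the sample. In Theorems \ref{thB} and \ref{thC} the leaders first adjust the followers one by one, in a time that tends to zero, and then amplify all the adjustments together. Both proofs use the velocity coupling of \cite{Z}, through which the leaders switch a field on and off and move it across the crowd. The kernel of Theorem \ref{thC} has compact support, so it also belongs to $W^{1,p}$ for every $p<d$. The limit points of its empirical measures still solve \eqref{pde}, but they are not the bounded solution that defines $\mathcal V$.

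\section{Conclusions}

We have located two limits to the mean-field theory of affine leader--follower systems in dimension $d\ge2$. When arbitrary smooth interactions are allowed, a concave modulus of continuity for $G$ guarantees uniqueness exactly when it satisfies Osgood's condition. This remains true for bounded densities and divergence-free kernels in all the spaces $W^{1,p}$, $p<\infty$. For non-interacting followers with random initial positions and at least two leaders, continuous divergence-free $W^{1,p}$ kernels guarantee convergence to the DiPerna--Lions optimal value exactly when $p>d$. In that range the worst-case error, uniformly in the control, has order $(\log N)^{-p}$.

Three questions are not settled here. We do not know whether one leader can produce the gap of Theorem \ref{thC}. Theorem \ref{thB} concerns the trajectories, and the optimal values may converge faster. Finally, our kernels are specially constructed, and the thresholds may be different for isotropic ones.

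\end{document}
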